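\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\crit}{crit}

\begin{document}

\title{Estimates of Gradients at Typical Points:\\ Sharp Dependence on the Dimension\\ and the Limits of Nearest Neighbours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ausset, Cl\'emen\c{c}on and Portier estimate the gradient of a regression function of $D$ variables by a Lasso fit to nearest neighbours. Under second order smoothness in the $\ell_\infty$-norm, they bound the error by $\sqrt s\,n^{-1/(D+4)}$ at a point where $s$ partial derivatives are nonzero. We determine how far this can be improved when their hypotheses hold throughout the unit cube and the error is averaged over the point. For $D\le\log n$, the minimax $L^2$ error is $D^{-1}n^{-1/(D+4)}$ up to universal constants, whatever the average sparsity $s\ge1$. For larger $D$, it lies between constant multiples of $1/\log n$ and $\log\log n/\log n$, as long as $s\log(2D)\le n^{1/4}$. In contrast, the nearest neighbour Lasso has worst-case error at least of order $n^{-1/(D+4)}$ for every deterministic tuning, even on functions of one coordinate. It thus loses a factor $D$ in the first regime, and it is not uniformly consistent in the second.
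\end{abstract}

\section{Introduction}

Consider a random pair $(X,Y)$, with $X$ valued in $Q=[0,1]^D$ and $Y$ real valued, and let $m(x)=\E[Y\mid X=x]$. We wish to recover the gradient $\beta=\nabla m$ from $n$ independent copies of the pair. Ausset, Cl\'emen\c{c}on and Portier \cite{ACP} fit an $\ell_1$-penalized affine function to the $k$ nearest neighbours of $x$. Assuming that the first order Taylor remainder of $m$ is at most quadratic in the $\ell_\infty$-norm, they obtain a Euclidean error of order
\begin{equation}\label{eq:acp}
\sqrt{\#\mathcal S_x}\;n^{-1/(D+4)},\qquad \mathcal S_x=\{j:\beta_j(x)\ne0\},
\end{equation}
at an interior point $x$, and observe that the exponent agrees with Stone's minimax rate \cite{Stone}.

Agreement of exponents says little when $D$ is large. The quantity $n^{-1/(D+4)}$ stays above $1/e$ until $n$ exceeds $e^D$, and a factor $D$ in the error is worth a factor $D^{D+4}$ in the sample size. Moreover, the variable selection procedure of \cite{ACP} adds up gradient estimates over many sample points, so that accuracy at a typical point is what counts. We therefore ask for the minimax integrated error, including its dependence on $D$.

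To our knowledge, this question has not been answered. Bounds for derivative estimates, from \cite{Stone} to recent work such as \cite{PTPK}, concentrate on the dependence on $n$. Faster rates in high dimension usually require that few variables be relevant \cite{LW,BL}, which we do not assume. The closest results come from other fields. Austin \cite{Austin} proved that $\ell_\infty$-Lipschitz functions are close to functions of boundedly many coordinates. Kelman, Kindler, Lifshitz, Minzer and Safra \cite{KKLMS} showed that a Boolean function of constant variance and total influence $K$ is concentrated on $2^{O(K\log K)}$ Fourier characters, and Biau \cite{Biau} uses influence in place of sparsity for monotone regression on $\{0,1\}^D$. K\"uhn, Mayer and Ullrich \cite{KMU} found the dependence on $D$ of approximation numbers of Sobolev embeddings. For the ordinary space $H^1$, in which our gradients lie, their bound carries a factor $D^{-1/2}$.

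We show that the correct factor here is $D^{-1}$ when $D\le\log n$, which covers the range where \eqref{eq:acp} can be small. The gain comes from the choice of the $\ell_\infty$-norm, made in \cite{ACP} for convenience. It does not come from sparsity: the matching lower bound uses gradients having at most one nonzero coordinate on average. We also find the rate in much higher dimension up to a factor $\log\log n$, and prove that the estimator of \cite{ACP} obtains none of this gain.

Section \ref{sec:background} gives the model and Section \ref{sec:main} states and discusses the results. Section \ref{sec:conclusion} records what is left open. All proofs are in Section \ref{sec:proofs}.

\section{Background - The Integrated Estimation Problem}\label{sec:background}

As in \cite{ACP}, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the $\ell_\infty$, $\ell_1$ and Euclidean norms. For a vector valued map $V$ on $Q$, put $\|V\|_{L^2}^2=\int_Q\|V(x)\|_2^2\,dx$. For a scalar function $g$, put $\|g\|_H=\|(g,\nabla g)\|_{L^2}$. The letters $c,C$ denote positive \emph{universal} constants, which may change from line to line and never depend on $D$.

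\medskip\noindent{\bf The nearest neighbour Lasso.} Let $\hat\tau_k(x)$ be the $k$-th smallest of the distances $\|X_i-x\|$. For $\lambda>0$, the estimate $\tilde\beta_k(x)$ of \cite{ACP} is the slope $b$ of a solution of
\begin{equation}\label{eq:lasso}
\min_{(a,b)\in\R^{1+D}}\ \sum_{i:\|X_i-x\|\le\hat\tau_k(x)}\big(Y_i-a-b^\top(X_i-x)\big)^2+\lambda\|b\|_1 .
\end{equation}
If several slopes are optimal, we take the one of least Euclidean norm.

\medskip\noindent{\bf Technical assumptions.} We impose the four hypotheses of \cite{ACP} on the whole cube. The first two concern the design and the noise.

\begin{assumption}\label{a:density}
$X$ has a density $f_X$ on $Q$ with $0<b_f\le f_X\le2b_f$.
\end{assumption}

\begin{assumption}\label{a:noise}
The residual $\varepsilon=Y-m(X)$ is independent of $X$, and $\E e^{t\varepsilon}\le e^{\sigma^2t^2/2}$ for all $t\in\R$.
\end{assumption}

The other two are regularity conditions.

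\begin{assumption}\label{a:smooth}
The function $m$ is continuously differentiable and, for all $x,z\in Q$,
\[|m(z)-m(x)-\beta(x)^\top(z-x)|\le L_2\|z-x\|^2 .\]
\end{assumption}

\begin{assumption}\label{a:lip}
For all $x,z\in Q$, $|f_X(z)-f_X(x)|\le L\|z-x\|$.
\end{assumption}

For $s\in\{1,\dots,D\}$, let $\mathcal M_s$ be the class of functions satisfying Assumption \ref{a:smooth} and
\[\int_Q\#\mathcal S_x\,dx\le s .\]
This is the notion of sparsity that appears on squaring and integrating \eqref{eq:acp}. The choice $s=D$ imposes no restriction.

\section{Main Results - Minimax Bounds and Suboptimality of the $k$-NN Estimator}\label{sec:main}

The bounds involve an effective sample size and the corresponding rate,
\[
N=\frac{nL_2^2}{\sigma^2},\qquad r_{N,D}=\frac{N^{-1/(D+4)}}{D\wedge\log N}.
\]
We begin with the limit on all methods.

\begin{theorem}\label{th:lower}
Let $X$ be uniform on $Q$, let $\varepsilon$ be centred Gaussian with variance $\sigma^2$ and independent of $X$, and let $N\ge3$. For every estimator $\hat\beta$, there is $m\in\mathcal M_1$ such that, with probability at least $1/7$,
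\[\|\hat\beta-\beta\|_{L^2}\ge cL_2\,r_{N,D}.\]
\end{theorem}

The upper bound does not require the design density to be known. Define
\[\ell_{N,D}=\log\Big(2+\frac{D}{\log N}\wedge\log N\Big).\]

\begin{theorem}\label{th:upper}
There is a universal $N_0$ with the following property. Let $\sigma\ge L_2$, $N\ge N_0$ and $s\log(2D)\le N^{1/4}$. There is an estimator $\hat\beta$, built from the sample and $(s,L_2,\sigma)$, such that with probability at least $1-1/N$,
\[\|\hat\beta-\beta\|_{L^2}\le CL_2\,\ell_{N,D}\,r_{N,D},\]
whenever Assumptions \ref{a:density}--\ref{a:lip} hold with $m\in\mathcal M_s$ and $L\le c\,b_fN^{1/(D+4)}$.
\end{theorem}

The condition on $L$ corresponds to the one in \cite[Theorem 1]{ACP} at the optimal radius, without the factor $\sqrt{\#\mathcal S_x}$. If $D\le\log N$, then $\ell_{N,D}\le\log3$ and the condition on $s$ is automatic for $N_0$ large. In this range the two theorems match, and the minimax error over $\mathcal M_s$ is of order
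\[\frac{L_2}{D}\,N^{-1/(D+4)}\qquad\text{for every }1\le s\le D .\]
For $D>\log N$, they place it between $cL_2/\log N$ and $CL_2\log\log N/\log N$.

The last theorem shows that a finer analysis of \eqref{eq:lasso} could not yield these rates.

\begin{theorem}\label{th:knn}
In the setting of Theorem \ref{th:lower}, let $k\in\{1,\dots,n\}$ and $\lambda>0$ be arbitrary deterministic measurable functions of $x$. There is $m\in\mathcal M_1$, depending on $x_1$ only, such that with probability at least $c$ the set
\[\big\{x\in Q:\ \|\tilde\beta_k(x)-\beta(x)\|_2\ge cL_2N^{-1/(D+4)}\big\}\]
has Lebesgue measure at least $c$.
\end{theorem}

In terms of sample size, reaching an error $\epsilon L_2$ with $\epsilon\le c/D$ takes between $(c/(D\epsilon))^{D+4}$ and $(C/(D\epsilon))^{D+4}$ effective observations. The nearest neighbour Lasso needs at least $(c/\epsilon)^{D+4}$. At $\epsilon=c/D$, this is $e^{O(D)}$ against $(cD)^{D+4}$.

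Two observations explain the factor $1/D$. First, a Hessian that is bounded as a quadratic form on $\ell_\infty$ satisfies $\sum_j\|\partial_j\beta\|_2\le CL_2$, by Littlewood's mixed norm inequality \cite{Littlewood}. Second, if $\sum_j\|\partial_jV\|_2\le1$, then the energy of $V$ above (weighted) Walsh degree $K$ is at most $4\|V\|_{L^2}/K$. The usual Sobolev argument bounds this energy by $C/K$ and leads to an error $K^{-1/2}$. Applying our inequality to the \emph{difference} of two candidates gives $K^{-1}$ instead. Since there are only $C^D$ characters of degree at most $D$, one can take $K=D$ on cubes whose side is a constant multiple of the usual bandwidth.

Several other ingredients are borrowed. Passing to binary digits goes back to \cite{BKKKL}. For very large $D$ we use a vector valued form of the random partition argument of \cite{KKLMS} (see also \cite{Ivanisvili}), followed by thresholding as in \cite{EI}. The estimator is a minimum distance estimator in the sense of Yatracos \cite{Yatracos}, and it reaches derivatives through integration by parts, as score matching does \cite{Hyvarinen}. Theorem \ref{th:lower} applies Assouad's method \cite{Tsybakov} to a bump that is flat outside thin boundary layers. Theorem \ref{th:knn} rests on a permutation argument and needs no condition on the design matrix.

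\section{Conclusion}\label{sec:conclusion}

Under $\ell_\infty$ smoothness on the cube and for $D\le\log N$, the bound \eqref{eq:acp} can be improved on average by a factor of order $D\sqrt s$, and no further. This requires a different estimator. Three questions are not settled here. When $D/\log N$ is unbounded, our bounds differ by the factor $\ell_{N,D}\le\log(2+\log N)$. Our estimator searches a very large net and is not practical. Finally, Theorem \ref{th:knn} does not cover data-driven choices of $k$ and $\lambda$.

\section{Technical Proofs}\label{sec:proofs}

\subsection{Auxiliary Results}

Besides Hoeffding's inequality, we use the following standard facts.
\begin{itemize}
\item[(F1)] A binomial variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. If $\E e^{tW}\le e^{v^2t^2/2}$ for all $t$, then $\E e^{W^2/(4v^2)}\le\sqrt2$. See \cite{BLM}.
\item[(F2)] If two laws have Kullback--Leibler divergence at most $1/2$, every test between them has average error at least $1/4$, by Pinsker's inequality \cite{Tsybakov}.
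\item[(F3)] Any subset of the Euclidean unit ball of $\R^p$ contains an $\epsilon$-net of size at most $(1+2/\epsilon)^p$. The $\ell_1$ unit ball has a Euclidean $\epsilon$-net of size at most $(2p+1)^{\lceil\epsilon^{-2}\rceil}$, by Maurey's lemma \cite{Pisier}.
\item[(F4)] If $G$ is a bounded function of independent uniform bits with Walsh coefficients $\hat G(S)$, and $1<p\le2$, then $\sum_S(p-1)^{\#S}\|\hat G(S)\|_2^2\le(\E\|G\|_2^p)^{2/p}$. This is Bonami's inequality \cite{OD}. It extends from scalar to vector valued $G$ because the noise operator $T$ satisfies $\|TG\|_2\le T\|G\|_2$ pointwise.
\end{itemize}

Let $\mathcal G$ be the set of $C^2$ functions on $Q$ satisfying, at every point,
\[|g|\le1,\qquad\|\nabla g\|_1\le4,\qquad\sum_{j}\|\partial_j\nabla g\|_2\le7 .\]

\begin{lemma}\label{l:little}
Let $m$ satisfy Assumption \ref{a:smooth} with $L_2=1$, and let $a$ be its tangent affine function at some $x_0\in Q$. Then $|m-a|\le1$, and $m-a$ is a limit of elements of $\mathcal G$ for $\|\cdot\|_H$.
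\end{lemma}

\begin{proof}
The first claim is immediate. Let $U$ have a smooth density with compact support inside $Q$. The functions $x\mapsto\E\, m((1-\eta)x+\eta U)$ are smooth, satisfy Assumption \ref{a:smooth}, and tend to $m$ in $C^1(Q)$ as $\eta\to0$. It thus suffices to show that $m-a\in\mathcal G$ when $m$ is smooth.

In that case the Hessian $M$ at any point satisfies $|u^\top Mu|\le2\|u\|^2$. By polarization, $|u^\top Mv|\le4$ when $\|u\|,\|v\|\le1$, that is, $\|Mu\|_1\le4\|u\|$. Integrating from $x_0$ gives $\|\nabla(m-a)\|_1\le4$. For a uniform sign vector $u$, Khintchine's inequality applied to each row $M_j$ gives $\sum_j\|M_j\|_2\le\sqrt3\,\E\|Mu\|_1\le7$.
\end{proof}

The next lemma is needed only for large $D$. For a countable set $I$ and a vector valued function $F$ of uniform bits $b\in\{0,1\}^I$, put $\Inf(F)=\sum_{i\in I}\E\|F(b)-F(b^i)\|_2$, where $b^i$ is $b$ with bit $i$ flipped.

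\begin{lemma}\label{l:small}
For every integer $K\ge1$ there is $\eta\in[(2K)^{-CK},1]$ such that, whenever $\|F\|_2\le1$ pointwise and $\Inf(F)\le2$,
\[\sum_{S:\ \#S\le K,\ \|\hat F(S)\|_2\le\eta}\|\hat F(S)\|_2^2\le K^{-2}.\]
\end{lemma}

\begin{proof}
Put $K_0=1$. Let $K_{t+1}$ be the largest integer such that a uniformly random bipartition of a set of that size has both parts of size at most $K_t$ with probability at least $1/2$. Smaller sets then have the same property. We have $K_t+1\le K_{t+1}\le2K_t$, and Chebyshev's inequality gives $K_{t+1}\ge2K_t-2\sqrt{K_t}-1$. Hence $K_t$ eventually grows geometrically, $\sum_tK_t^{-1/2}<\infty$, and $c2^t\le K_t\le2^t$.

Define $1/p_t=1/2+2^{-t-2}$. We claim that, for all $I$ and all $F$ with $\|F\|_2\le1$,
\begin{equation}\label{eq:bh}
\Big(\sum_{\#S\le K_t}\|\hat F(S)\|_2^{p_t}\Big)^{1/p_t}\le6^t\,(1+\Inf(F))^{1/2}.
\end{equation}
For $t=0$, the sequence $(\|\hat F(S)\|_2)_{\#S\le1}$ has $\ell_1$ norm at most $1+\Inf(F)$ and $\ell_2$ norm at most $1$. Since $p_0=4/3$, H\"older's inequality gives \eqref{eq:bh}.

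Assume \eqref{eq:bh} for $t$ and write $p=p_t$. Fix a bipartition $I=I_1\cup I_2$. For $A\subset I_1$ and $B\subset I_2$ of size at most $K_t$, put $a_{AB}=\|\hat F(A\cup B)\|_2$. Let $F_y$ be obtained by fixing the bits in $I_2$ to $y$. The map $y\mapsto\hat F_y(A)$ has coefficients $\hat F(A\cup B)$. Also $(p-1)^{-K_t/2}\le e^{3/4}\le3$, because $\log\frac{1+z}{1-z}\le3z$ on $[0,1/2]$. By (F4), the induction hypothesis, Jensen's inequality and $\E_y\Inf(F_y)\le\Inf(F)$,
\[
\Lambda_1:=\Big(\sum_A\Big(\sum_Ba_{AB}^2\Big)^{p/2}\Big)^{1/p}
\le3\Big(\E_y\sum_A\|\hat F_y(A)\|_2^p\Big)^{1/p}\le3\cdot6^t(1+\Inf(F))^{1/2}.
\]
The same bound holds for $\Lambda_2$, defined with $A$ and $B$ exchanged. Since $2/p_{t+1}=1/p+1/2$, H\"older's inequality in $B$ and in $A$, followed by Minkowski's inequality, gives
\[
\Big(\sum_{A,B}a_{AB}^{p_{t+1}}\Big)^{2/p_{t+1}}\le\Lambda_1\Big(\sum_A\Big(\sum_Ba_{AB}^p\Big)^{2/p}\Big)^{1/2}\le\Lambda_1\Lambda_2 .
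\]
Under a uniformly random bipartition, each $S$ with $\#S\le K_{t+1}$ appears in the sum on the left with probability at least $1/2$. Averaging that sum proves \eqref{eq:bh} for $t+1$.

Now take the least $t$ with $K_t\ge K$. Then $2^t\le CK$ and $2-p_t\ge c/K$. The sum in the statement is at most $3\cdot36^t\eta^{2-p_t}\le(2K)^C\eta^{c/K}$. This is at most $K^{-2}$ for $\eta=(2K)^{-C'K}$ with $C'$ large enough.
\end{proof}

\subsection{Intermediary Results}

\paragraph{Metric entropy.} Identify almost every $x\in Q$ with its binary digits, indexed by pairs $(j,l)$ with $1\le j\le D$ and $l\ge1$. These are independent uniform bits under Lebesgue measure. Give a finite set $S$ of digits the weight $|S|_*=\sum_{(j,l)\in S}l\ge\#S$. Let $\Pi_K$ be the orthogonal projection onto the Walsh characters of weight at most $K$. With $z=K/(K+D)$, the number $M_K$ of these characters satisfies
\begin{equation}\label{eq:count}
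M_K\le z^{-K}\prod_{l\ge1}(1+z^l)^D\le z^{-K}e^{Dz/(1-z)}=\big(e(1+D/K)\big)^K .
\end{equation}
Let $\mathcal V$ be the set of $C^1$ maps $V:Q\to\R^{D+1}$ with $\|V\|_1\le1$ and $\sum_j\|\partial_jV\|_2\le1$ everywhere. It is convex and symmetric, and it contains $(g,\nabla g)/11$ for every $g\in\mathcal G$. The following inequality is the key step.

\begin{proposition}\label{p:key}
Every $V\in\mathcal V$ satisfies $\Inf(V)\le2$ and, for all $K\ge1$,
\[\|V\|_{L^2}\le\|\Pi_KV\|_{L^2}+4/K .\]
\end{proposition}

\begin{proof}
Let $x^{j,l}=x\pm2^{-l}e_j$ be the point obtained by flipping digit $(j,l)$. For $\phi\ge0$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\int_Q\Big(\int_{[x,x^{j,l}]}\phi\Big)dx\le2^{1-l}\int_Q\phi ,
\end{equation}
the inner integral being with respect to length. Taking $\phi=\|\partial_jV\|_2$ and summing over $(j,l)$ proves $\Inf(V)\le2$.

All real $a,b$ satisfy $(a-b)^2\le2\big|a|a|-b|b|\big|$. Apply this to the values at $x$ and $x^{j,l}$ of $y=u^\top V$, where $u$ is a Euclidean unit vector parallel to $V(x)-V(x^{j,l})$. As $\partial_j(y|y|)=2|y|\partial_jy$, we obtain
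\[\|V(x)-V(x^{j,l})\|_2^2\le4\int_{[x,x^{j,l}]}\|V\|_2\,\|\partial_jV\|_2 .\]
By Parseval's identity and \eqref{eq:fubini}, for every $l$,
\[
\sum_j\sum_{S\ni(j,l)}\|\hat V(S)\|_2^2=\frac14\sum_j\int_Q\|V(x)-V(x^{j,l})\|_2^2\,dx
\le2^{1-l}\int_Q\|V\|_2\le2^{1-l}\|V\|_{L^2}.
\]
Multiplying by $l$ and summing gives $\sum_S|S|_*\|\hat V(S)\|_2^2\le4\|V\|_{L^2}$. Therefore
\[\|V\|_{L^2}^2\le\|\Pi_KV\|_{L^2}^2+\frac4K\|V\|_{L^2}\le\Big(\|\Pi_KV\|_{L^2}+\frac4K\Big)\|V\|_{L^2}.\qedhere\]
\end{proof}

\begin{proposition}\label{p:entropy}
For every integer $K\ge1$, the class $\mathcal G$ contains a $132/K$-net $\mathcal N_K$ for $\|\cdot\|_H$ with
\[\log\#\mathcal N_K\le H_K:=\Big(2+\frac DK\wedge K\Big)^{CK}\log(2D).\]
\end{proposition}

\begin{proof}
It suffices to partition $\mathcal V$ into at most $e^{H_K}$ classes within which $\|\Pi_K(V-V')\|_{L^2}\le4/K$. Indeed, Proposition \ref{p:key} applied to $(V-V')/2$ then bounds the diameter of each class by $12/K$. We keep one $g\in\mathcal G$ for each class that contains a map $(g,\nabla g)/11$.

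Suppose $D\le K^2$. The set $\Pi_K\mathcal V$ lies in a Euclidean unit ball of dimension $(D+1)M_K$. By (F3) and \eqref{eq:count}, it has a $1/K$-net of log-cardinality at most $(D+1)M_K\log(3K)\le(2+D/K)^{CK}$. This gives the partition.

Suppose $D>K^2$, and take $\eta$ from Lemma \ref{l:small}. Encode $V$ by listing the sets $S$ with $|S|_*\le K$ and $\|\hat V(S)\|_2>\eta$, each with an approximation of $\hat V(S)$ to within $\eta/K$. There are at most $\eta^{-2}$ such sets. The code determines $\Pi_KV$ to within $2/K$, since the omitted coefficients and the rounding each cost at most $1/K$. As $\|\hat V(S)\|_1\le1$, (F3) bounds the number of codes by
\[\big(1+M_K(2D+3)^{\lceil K^2/\eta^2\rceil}\big)^{\eta^{-2}} .\]
Its logarithm is at most $(2K)^{CK}\log(2D)$. Grouping maps by their code gives the partition.
\end{proof}

\paragraph{Estimation on a single cube.} We now turn the net into an estimator.

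\begin{proposition}\label{p:cell}
Suppose that $1/2\le f_X\le2$, that Assumptions \ref{a:noise}--\ref{a:lip} hold with $L=L_2=1$, and that $\#\mathcal S_{x_0}\le s$ for some $x_0\in Q$. Let $K\ge1$ be an integer, $\delta\in(0,1)$ and $T=H_K+s\log(2D)$. From $k$ observations, where
\begin{equation}\label{eq:k}
k\ge CK^6s^2\big(T+\log(1/\delta)\big),
\end{equation}
one can build an estimator $\hat m$, knowing only $K$ and $s$, such that
\[\|\hat m-m\|_H\le C(1/K+Z)\]
with probability at least $1-\delta$. Here $Z$ is a random variable with $\E\exp\big(ckZ^2/(\sigma^2K^4s)\big)\le e^{CT}$.
\end{proposition}

\begin{proof}
Write $f=f_X$. Let $\mathcal C$ be the set of sums $a+g$, where $g\in\mathcal N_K$ and $a$ is affine with at most $s$ nonzero slopes. Let $\mathcal W$ consist of the functions $u/\|u\|_H$, where $u\in\mathcal C-\mathcal C$ and $\|u\|_H\ge1/K$.

Each $v\in\mathcal W$ equals $a+(g-g')/\rho$, where $g,g'\in\mathcal N_K$, $\rho\ge1/K$, and $a$ is affine with at most $2s$ nonzero slopes. Consequently $\sum_j|\partial_j^2v|\le14K$ and $\|a\|_H\le1+10K$. It follows that $v$ is a linear combination of elements of
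\[\mathcal D=\mathcal N_K\cup\{1,x_1,\dots,x_D\}\subset\mathcal G\]
whose coefficients have $\ell_1$ norm at most $CK\sqrt s$.

\emph{Step 1: a coercive form.} Put $\eta=1/(120K)$. Take a $C^1$ function $\zeta:[0,1]\to[0,1]$ that vanishes at $0$ and $1$, equals $1$ on $[\eta,1-\eta]$, and has $|\zeta'|\le2/\eta$. Define
\[\mathcal Lv=3v-\sum_j\partial_j\big(\zeta(x_j)\partial_jv\big),\qquad\Gamma(u,v)=\E[u(X)\mathcal Lv(X)].\]
We have $|\mathcal Lg|\le CK$ for $g\in\mathcal G$, so $|\mathcal Lv|\le B:=CK^2\sqrt s$ for $v\in\mathcal W$. Integration by parts produces no boundary term and gives
\[\Gamma(u,v)=3\int fuv+\sum_j\int\zeta(x_j)\,(f\partial_ju+u\partial_jf)\,\partial_jv .\]
Since $\|\nabla f\|_2\le\|\nabla f\|_1\le1$ almost everywhere, $|\Gamma(u,v)|\le9\|u\|_H\|v\|_H$. With $J=\sum_j\int\zeta(x_j)(\partial_jv)^2$, we also get
\[\Gamma(v,v)\ge\tfrac32\|v\|_{L^2}^2+\tfrac12J-\|v\|_{L^2}\sqrt J\ge\tfrac14\big(\|v\|_{L^2}^2+J\big).\]
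A $C^1$ function $y$ on $[0,1]$ satisfies $\sup y^2\le\int(y^2+2|yy'|)$. Apply this to $\partial_jv$ on each line in direction $j$. For $v\in\mathcal W$, this yields
\[\|\nabla v\|_{L^2}^2-J\le2\eta\Big(\|\nabla v\|_{L^2}^2+2\int\sum_j|\partial_jv|\,|\partial_j^2v|\Big)\le2\eta(1+28K)\le\tfrac12 .\]
Hence $\Gamma(v,v)\ge1/8$ on $\mathcal W$.

\emph{Step 2: the estimator.} The set $\mathcal W$ lies in the unit spheres of at most $(\#\mathcal N_K)^2D^{2s}$ subspaces, each of dimension at most $2s+2$. By (F3), it contains a $1/144$-net $\mathcal T$ with $\log(2\#\mathcal T)\le CT$. Step 1 gives
\begin{equation}\label{eq:coercive}
\max_{v\in\mathcal T}\Gamma(w,v)\ge\tfrac18-\tfrac9{144}=\tfrac1{16}\qquad(w\in\mathcal W).
\end{equation}
Let $\hat m$ minimize over $\mathcal C$ the criterion
\[\crit(u)=\max_{v\in\mathcal T}\Big|\frac1k\sum_{i=1}^k(Y_i-u(X_i))\,\mathcal Lv(X_i)\Big| .\]
The minimum is attained, since the problem splits into finitely many linear programs.

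\emph{Step 3: its error.} Put $Z=\crit(m)$. Conditionally on the design, $Z$ is the largest absolute value of $\#\mathcal T$ sub-Gaussian variables with parameter $\sigma^2B^2/k$. Its moment bound follows from (F1).

By Lemma \ref{l:little} and Proposition \ref{p:entropy}, $m=a+g^*$, where $a$ is affine with at most $s$ nonzero slopes, $|g^*|\le1$, and $\|g^*-g^0\|_H\le132/K$ for some $g^0\in\mathcal N_K$. Set $m^0=a+g^0\in\mathcal C$, and consider the seminorm
\[\Delta(u)=\max_{v\in\mathcal T}\Big|\frac1k\sum_{i=1}^ku(X_i)\mathcal Lv(X_i)-\Gamma(u,v)\Big| .\]
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
\[\Delta(g)\le CB\sqrt{(T+\log(1/\delta))/k}\qquad\text{for all }g\in\mathcal D\cup\{g^*\}.\]
If the constant in \eqref{eq:k} is large enough, this implies $\Delta(g^*-g^0)\le1/K$ and $\Delta\le1/32$ on $\mathcal W$. On this event,
\[\crit(m^0)\le Z+9\|g^*-g^0\|_H+\Delta(g^*-g^0)\le Z+C/K .\]
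Let $u=\hat m-m^0$. Either $\|u\|_H<1/K$, or $u/\|u\|_H\in\mathcal W$ and \eqref{eq:coercive} gives
\[\frac{\|u\|_H}{32}\le\max_{v\in\mathcal T}\Big|\frac1k\sum_iu(X_i)\mathcal Lv(X_i)\Big|\le\crit(\hat m)+\crit(m^0)\le2\crit(m^0).\]
In both cases the triangle inequality completes the proof.
\end{proof}

\paragraph{A bump with a sparse gradient.} A product of fixed univariate bumps, normalized in the supremum norm, has exponentially small $L^2$ norm. The lower bound needs a different construction.

\begin{proposition}\label{p:bump}
For every $d\ge1$ there is a smooth $\psi:[0,1]^d\to[0,1/2]$, vanishing near the boundary, such that
\[|u^\top\nabla^2\psi\,u|\le2\|u\|^2\ \text{ for all }u,\qquad\|\nabla\psi\|_{L^2}\ge\frac cd,\qquad\int\#\{j:\partial_j\psi\ne0\}\le1 .\]
\end{proposition}

\begin{proof}
Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put $w=1/(100d)$ and $t_j=x_j\wedge(1-x_j)$. For $l\ge0$, define
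\[\nu_l=\#\{j:t_j<2^lw\},\qquad\Sigma_l=\sum_j\chi\Big(\frac{t_j}{2^lw}\Big),\qquad\varphi_l=\chi(8^{-l}\Sigma_l),\qquad\varphi=\prod_{l\ge0}\varphi_l .\]
If $8^l\ge2d$, then $\varphi_l\equiv1$. Otherwise $2^lw<1/2$ and $\varphi_l$ is smooth. Thus $\varphi$ is smooth, and it vanishes as soon as some $t_j\le w/2$. Note that $\Sigma_l\le\nu_l\le\Sigma_{l+1}$.

\emph{Curvature.} Where $\varphi\ne0$, we have $\nu_l\le\Sigma_{l+1}<8^{l+1}$ for all $l$. At most $\nu_l$ terms of $\Sigma_l$ have a nonzero derivative of any order. For $\|u\|\le1$, the directional derivatives therefore satisfy $|\partial_u\varphi_l|\le C/(2^lw)$ and $|\partial_u^2\varphi_l|\le C/(2^lw)^2$. Hence
\[|\partial_u^2\varphi|\le\sum_l|\partial_u^2\varphi_l|+\Big(\sum_l|\partial_u\varphi_l|\Big)^2\le Cd^2\]
on $\{\varphi\ne0\}$. The bound extends to the closure of this set by continuity and is trivial elsewhere.

\emph{Sparsity.} Under Lebesgue measure, $\nu_l$ is binomial with mean at most $2^l/50$, so $\E\nu_l^2\le4^l/40$. If $\partial_j\varphi\ne0$, then $t_j<2^lw$ and $\nu_l>8^l/2$ for some $l$. The number of such $j$ is at most $\sum_l2\nu_l^2/8^l$, whose mean is at most $1/10$.

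\emph{Size of the gradient.} Fix $j$. By Markov's inequality, with probability at least $1-\frac4{50}\sum_l4^{-l}\ge1/2$, for every $l$ fewer than $8^l/4$ indices $i\ne j$ have $t_i<2^lw$. For such values of the other coordinates, $\varphi_l=1$ for all $l\ge1$ and $\varphi=\chi(\chi(t_j/w))$. This function rises from $0$ to $1$ as $x_j$ goes from $0$ to $w$, so $\int(\partial_j\varphi)^2dx_j\ge1/w$. Summing over $j$ gives $\|\nabla\varphi\|_{L^2}^2\ge d/(2w)=50d^2$.

The function $\psi=c\varphi/d^2$, with $c$ small enough, has all the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Let $d\le D$ and $q\ge1$ be integers and put $h=1/q$. Divide $[0,1]^d$ into $q^d$ cubes $z+[0,h]^d$. Extend $\psi$ by zero and, for signs $\omega=(\omega_z)$, define
\begin{equation}\label{eq:family}
m_\omega(x)=L_2h^2\sum_z\omega_z\,\psi\Big(\frac{(x_1,\dots,x_d)-z}{h}\Big).
\end{equation}
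By Proposition \ref{p:bump} and Taylor's formula, $m_\omega\in\mathcal M_1$.

Choose $d=D\wedge\lceil\log N\rceil$ and $q=\lceil N^{1/(d+4)}\rceil$, and draw $\omega$ uniformly. When two sign vectors differ in one place, the laws of the sample have divergence at most $2Nh^{d+4}\sup\psi^2\le1/2$.

On the cell $(z+[0,h]^d)\times[0,1]^{D-d}$, let $\hat\omega_z$ be the sign whose gradient field is nearer to $\hat\beta$ in $L^2$. By (F2), $\hat\omega_z\ne\omega_z$ with probability at least $1/4$. The proportion of wrong signs is therefore at least $1/8$ with probability at least $1/7$. The same holds for some fixed $\omega$. Each wrong sign contributes at least $L_2^2h^{d+2}\|\nabla\psi\|_{L^2}^2$ to the squared error, so on this event
\[\|\hat\beta-\nabla m_\omega\|_{L^2}\ge cL_2h/d .\]
Finally, $d\le2(D\wedge\log N)$ and $h\ge N^{-1/(d+4)}/2$. If $d<D$, then $N^{-1/(d+4)}\ge1/e$. In all cases $h/d\ge c\,r_{N,D}$.\qed

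\subsection{Proof of Theorem \ref{th:upper}}

Let $\kappa\ge e$ be a large universal constant, and assume $L\le b_fN^{1/(D+4)}/(2\kappa)$. Assumption \ref{a:density} implies $1/2\le b_f\le1$.

\paragraph{Case $N\ge\kappa^{D+4}$.} Put $q=\lfloor N^{1/(D+4)}/\kappa\rfloor$ and $h=1/q$. Then
\[D\le\log N,\qquad h\le2\kappa N^{-1/(D+4)},\qquad\log N\le(D+4)\log(2\kappa q)\le10D\kappa q .\]
Divide $Q$ into $q^D\le N$ cubes $z+hQ$. In each cube, keep the first $k=\lceil nh^D/4\rceil$ observations, map the cube onto $Q$, and divide the responses by $L_2h^2$. The new regression function satisfies Assumption \ref{a:smooth} with constant $1$. The new density lies in $[1/2,2]$ and has Lipschitz constant at most $Lh/b_f\le1$. The new noise parameter is $\sigma'=\sigma/(L_2h^2)\ge q^2$. Moreover
\[k/\sigma'^2\ge\kappa^{D+4}/4,\qquad k\ge nh^D/4\ge q^4\kappa^{D+4}/4 .\]

Apply Proposition \ref{p:cell} in each cube with $K=s=D$ and $\delta=1/(4N^2)$, so that $T\le C^D$. Denote the result by $\hat m_z$, and set $\hat\beta(z+hx)=L_2h\nabla\hat m_z(x)$. On a cube with fewer than $k$ observations, set $\hat\beta=0$.

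The right side of \eqref{eq:k} is at most $C^D\kappa q$, with $C$ independent of $\kappa$. So \eqref{eq:k} holds for $\kappa$ large. By (F1), a given cube has fewer than $k$ observations with probability at most $e^{-nh^D/16}\le\delta$. Thus, outside an event of probability $2N\delta=1/(2N)$, every cube has $k$ observations and
\[\|\hat\beta-\beta\|_{L^2}^2\le CL_2^2h^2\Big(D^{-2}+q^{-D}\sum_zZ_z^2\Big).\]
Given an allocation of the observations to the cubes with at least $k$ in each, the variables $Z_z$ are independent. Their moment bounds and Markov's inequality show that, outside a further event of probability $1/(2N)$,
\[q^{-D}\sum_zZ_z^2\le\frac{C\sigma'^2D^5}{k}\big(T+q^{-D}\log(2N)\big)\le C^D\kappa^{-D-3}\le D^{-2}\]
for $\kappa$ large. This fixes $\kappa$. The error is then at most $CL_2h/D\le CL_2r_{N,D}$, which suffices because $\ell_{N,D}\ge\log2$.

\paragraph{Case $N<\kappa^{D+4}$.} Now $L\le1$. Since $m\in\mathcal M_s$, some $x_0$ has $\#\mathcal S_{x_0}\le s$. Divide the responses by $L_2$. We apply Proposition \ref{p:cell} to the whole sample, with $\delta=1/(2N)$ and
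\[K=\lfloor\theta^{-1}\log N\rfloor,\qquad\theta=\ell_{N,D}/c_1,\]
where $c_1\le\log2$ is a small universal constant. For $N_0$ large, $K\ge1$.

The function $t\mapsto t\log(2+(D/t)\wedge t)$ is increasing. Evaluating it at $t=\theta^{-1}\log N$ and using $\theta\ge1$ gives
\[K\log\Big(2+\frac DK\wedge K\Big)\le\frac{\log N}\theta(\ell_{N,D}+\log\theta)=\Big(c_1+\frac{\log\theta}\theta\Big)\log N .\]
As $\theta\ge(\log2)/c_1$, we can fix $c_1$ so that $H_K\le N^{1/8}\log(2D)$. Then $T\le2N^{3/8}$ and $s\le2N^{1/4}$, whence
\[K^6s^2\big(T+\log(2N)\big)\le CN^{7/8}\log^6N .\]
For $N_0$ large, this gives \eqref{eq:k}, because $n\ge N$. It also gives, with probability at least $1-1/(2N)$,
\[Z^2\le CK^4s\big(T+\log(2N)\big)/N\le K^{-2}.\]
Thus, with probability at least $1-1/N$, the estimator $\hat\beta=L_2\nabla\hat m$ has error at most $CL_2/K\le CL_2\ell_{N,D}/\log N$. Since $r_{N,D}\ge1/(\kappa\log N)$ in the present case, the theorem follows.\qed

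\subsection{Proof of Theorem \ref{th:knn}}

Put $\tau_*=N^{-1/(D+4)}$ and $h=1/\lceil8/\tau_*\rceil\in[\tau_*/9,\tau_*/8]$. We use two priors on $\mathcal M_1$. Under the first, $m(z)=\pm\theta z_1$ with a uniform sign and $\theta=L_2\tau_*/16$. Under the second, $m$ is the function \eqref{eq:family} with $d=1$, this value of $h$, and uniform signs.

The value $|\partial_1m_\omega(x)|$ does not depend on $\omega$, and for $d=1$ the bump $\psi$ is a fixed function. So there is a set $Q_0\subset Q$ of measure at least $c$ on which $h<x_1<1-h$ and $|\partial_1m_\omega(x)|\ge cL_2\tau_*$. Fix $x\in Q_0$, with its values of $k$ and $\lambda$. We show that, under one of the two priors, the first coordinate $\tilde b_1$ of $\tilde\beta_k(x)$ has error at least $cL_2\tau_*$ with probability at least $1/16$.

Let $\tau=(k/n)^{1/D}$. For $\rho\le1$, the probability that $\|X-x\|\le\rho$ lies between $\rho^D$ and $(2\rho)^D$. Markov's inequality and (F1), together with $\hat\tau_k(x)\le1$, give
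\begin{equation}\label{eq:radius}
\mathbb P\big(\hat\tau_k(x)>\tau/4\big)\ge1/2,\qquad\mathbb P\big(\hat\tau_k(x)\le8\tau\big)\ge1/2 .
\end{equation}

\paragraph{Case $\tau\le\tau_*$.} Use the first prior, and condition on a design with $\hat\tau_k(x)\le8\tau$. Subtracting a constant from the responses does not change the slope in \eqref{eq:lasso}. Hence $\tilde b_1$ is a fixed function of the $k$ variables $\pm\theta(X_{i,1}-x_1)+\varepsilon_i$ attached to the neighbours. The two possible laws of these variables have divergence at most
\[128\,\theta^2k\tau^2/\sigma^2\le N\tau_*^{D+4}/2=1/2 .\]
By (F2) and \eqref{eq:radius}, $\tilde b_1\partial_1m(x)\le0$ with probability at least $1/8$. The error is then at least $\theta$.

\paragraph{Case $\tau>\tau_*$.} Use the second prior. Let $\Phi$ be the objective in \eqref{eq:lasso} and $\Phi_0$ its minimum under the constraint $b_1=0$. Let $(R_i)$ be the residuals of this constrained problem, which are unique by strict convexity of the squared norm. Put $W=\sum_iR_i(X_{i,1}-x_1)$, where the sum runs over the neighbours. Bounding the sum of squares below by its tangent at $(R_i)$, and using the first order condition of the constrained problem, we obtain
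\[\Phi(a,b)\ge\Phi_0-2b_1W+\lambda|b_1| .\]
Thus $2\tilde b_1W\ge\lambda|\tilde b_1|$. If $\tilde b_1\ne0$, it therefore has the same strict sign as $W$.

Consider the grid interval containing $x_1$ and its two neighbours. Let a permutation of these three intervals act on $\omega$ and on the sample by translation: each interval carries with it its sign and the first coordinates of the observations lying in it. Each of these six transformations preserves the joint law of $\omega$ and the sample. It also leaves unchanged all responses, all other coordinates, and all the numbers $\|X_i-x\|\vee2h$.

Let $\mathcal E$ be the event that $\hat\tau_k(x)>2h$ and that the three signs are not all equal. Since $2h<\tau/4$, \eqref{eq:radius} gives $\mathbb P(\mathcal E)\ge3/8$. On $\mathcal E$, the transformations preserve the set of neighbours, and hence the residuals $R_i$. After any of them,
\[W=W_0+h(\rho_+-\rho_-).\]
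Here $\rho_+$ and $\rho_-$ are the sums of the residuals of the neighbours placed in the right and left intervals. The term $W_0$ is the value obtained by translating all three groups to the middle interval, and it does not depend on the permutation.

As both signs occur, we can choose the middle group so that $W_0\,\partial_1m(x)\le0$. We can then order the other two so that $(\rho_+-\rho_-)\partial_1m(x)\le0$. Every configuration in $\mathcal E$ thus has an image for which $W\partial_1m(x)\le0$, and hence $\tilde b_1\partial_1m(x)\le0$. It follows that
\[\mathbb P\big(\tilde b_1\partial_1m(x)\le0\big)\ge\mathbb P(\mathcal E)/6\ge1/16 .\]
On this event the error is at least $|\partial_1m(x)|\ge cL_2\tau_*$.

\paragraph{End of the proof.} Under the equal mixture of the two priors, each $x\in Q_0$ has error at least $cL_2\tau_*$ with probability at least $1/32$. By Fubini's theorem, for some $m$ in the support of the mixture, the set of such $x$ has expected measure at least a universal $c_2>0$. Its measure is at most $1$, so it is at least $c_2/2$ with probability at least $c_2/2$.\qed

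\end{document}
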